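# EQUIDISTANT KNOTS AND THE PROBLEM OF PERIODIC GRADUATION

Claude

*Autonomous unpublished manuscript*

**1. *Introduction.*—** Schoenberg¹ graduates $n$ data by minimizing $\epsilon Jf+Ef$, where $Jf$ measures roughness and $Ef$ lack of fit. As $\epsilon$ varies, the point $(Jf,Ef)$ describes a convex arc. He takes the abscissae as given. We ask which abscissae make this arc lowest, on the average, when the ordinates are pure errors. Equivalently, which abscissae leave the graduation the most degrees of freedom?

For periodic data of equal weight, the equidistant abscissae do so and no others. This holds for every $\epsilon>0$, for polynomial splines and for Schoenberg's trigonometric splines of every order, and for every $n$ exceeding the dimension of the null space of $J$. It follows from a majorization theorem for the whole spectrum of the graduation. That theorem also shows that equidistant points maximize the determinant of every periodic kernel with completely monotone Fourier coefficients, at every level of noise. For nonperiodic splines of order $2m$, we show that an equidistant choice comes within $m$ degrees of freedom of the best. Whittaker's method admits no such bound.

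**2. *Periodic Graduation.*—** Let $\tau_s$ be the class of real trigonometric polynomials of order at most $s$. Fix an integer $r\ge0$, and for real functions $f=\sum\hat f_ke^{ikx}$ put

$$Jf=\sum_{|k|>r}\frac{|\hat f_k|^2}{c_{|k|}} .\tag{1}$$

We assume throughout that the $c_k$ are summable and completely monotone:

$$c_k=\int_0^\infty e^{-bk}\,d\rho(b)\quad(k>r),\qquad \sum_{k>r}c_k<\infty,\tag{2}$$

where $\rho\neq0$ is a positive measure on $(0,\infty)$. There are two main examples.

(A) *Polynomial splines.* Here $Jf=\int_0^{2\pi}(f^{(m)})^2dx$ with $m\ge1$, so that $r=0$ and $2\pi c_k=k^{-2m}$.

(B) *Trigonometric splines.* Here $Jf=\int_0^{2\pi}(\Delta_mf)^2dx$ with $\Delta_m=D(D^2+1^2)\cdots(D^2+m^2)$, so that $r=m$ and $2\pi c_k=\prod_{j=-m}^m(k-j)^{-2}$.

Both satisfy (2), because $(k-j)^{-1}=\int_0^\infty e^{-bk}e^{bj}db$ for $k>j$, and a product of Laplace transforms is the transform of a convolution.

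Let $n\ge 2r+2$ and $N=n-2r-1$, and let $x_1,\dots,x_n$ be distinct modulo $2\pi$. For data $y\in\mathbb R^n$, the graduation $S(x,\epsilon)$ solves

$$\epsilon Jf+Ef=\text{minimum},\qquad Ef=\sum_\nu (f(x_\nu)-y_\nu)^2 .\tag{3}$$

We recall how (3) is diagonalized.² Let $R_s$ be the orthogonal projection of $\mathbb R^n$ which takes $y$ to its residual after a least squares fit from $\tau_s$. Put

$$g(x)=\sum_{|k|>r}c_{|k|}e^{ikx},\qquad G=\|g(x_\mu-x_\nu)\| .$$

The matrix $G$ is positive definite. Let $0<\gamma_1\le\dots\le\gamma_N$ be the eigenvalues of $R_rGR_r$ on the range of $R_r$, with orthonormal eigenvectors $e_j$. Then

$$J_0(y):=\min\{Jf:\ f(x_\nu)=y_\nu\text{ for all }\nu\}=\sum_j (y,e_j)^2/\gamma_j.\tag{4}$$

Indeed, let $a=\sum\gamma_j^{-1}(y,e_j)e_j$. Schwarz's inequality gives $(a,y)^2\le (Ga,a)\,Jf$ for every interpolant $f$. Equality holds for $\sum a_\nu g(x-x_\nu)$ plus the element of $\tau_r$ which makes it an interpolant.

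It follows that the matrix $H_\epsilon$ taking $y$ to the graduated values is the identity on the data from $\tau_r$, and multiplies $e_j$ by $\gamma_j/(\gamma_j+\epsilon)$. Its trace

$$\operatorname{tr}H_\epsilon=2r+1+\sum_j\frac{\gamma_j}{\gamma_j+\epsilon}\tag{5}$$

is the number of *degrees of freedom* of the graduation.

**3. *Equidistant Abscissae.*—** An asterisk will refer to the abscissae $x_\nu^*=x_0+2\pi\nu/n$. For these $G$ is a circulant, and the $\gamma_j^*$ are the numbers

$$n\sum_{h\in\mathbb Z}c_{|k+hn|}=n\int_0^\infty\frac{\cosh b(k-n/2)}{\sinh(bn/2)}\,d\rho(b),\qquad r<k<n-r.\tag{6}$$

They are unchanged when $k$ is replaced by $n-k$, and they increase with $|k-n/2|$.

Two kinds of extremal property are known. The first is asymptotic. When the abscissae follow a fixed density, the formulas for the leading eigenvalues³ favor the constant density as $n\to\infty$. The second is exact, but concerns sums over pairs of points. The optimality of the rectangle rule on periodic Sobolev classes⁴ shows that equidistant points minimize $\sum g(x_\mu-x_\nu)$ in case (A). Cohn and Kumar⁵ prove this for every $g$ which is absolutely monotone in $\cos x$.

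For $r=0$ these exact results say that the full sum $\gamma_1+\dots+\gamma_N$ is greatest for equidistant points. This governs (5) only as $\epsilon\to\infty$. Work on designs for splines and kernels⁶ has used other criteria, and we know of no exact result for (5) valid for all orders and all $\epsilon$.

**4. *The Choice of the Abscissae.*—** We consider the following

PROBLEM 1. *Given $J$, $n$ and $\epsilon>0$, to find the abscissae for which $\operatorname{tr}H_\epsilon$ is greatest.*

The eigenvalues cannot be compared one at a time. For example, let $r=0$ and take the abscissae $0,\theta,\pi,\pi+\theta$. As $\theta\to0$ we find $\gamma_1\to0$, whereas $\gamma_3\to2\gamma_3^*$. Their partial sums, however, can always be compared.

THEOREM 1. *Assume (2) and $n\ge2r+2$. If the abscissae are not equidistant, then*

$$\gamma_1+\dots+\gamma_l<\gamma_1^*+\dots+\gamma_l^*\qquad(l=1,\dots,N).\tag{7}$$

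*Consequently, for every concave function $\varphi$ on $(0,\infty)$ with positive derivative,*

$$\sum_j\varphi(\gamma_j)<\sum_j\varphi(\gamma_j^*).\tag{8}$$

The choice $\varphi(\gamma)=\gamma/(\gamma+\epsilon)$ solves Problem 1:

$$\operatorname{tr}H_\epsilon<\operatorname{tr}H^*_\epsilon\qquad\text{for every }\epsilon>0.\tag{9}$$

The case $l=1$ of (7) concerns interpolation. It says that the greatest roughness $\max_{|y|=1}J_0(y)=1/\gamma_1$ of an interpolating spline is least for equidistant knots. The theorem also passes to the full kernel matrix.

THEOREM 2. *Assume (2) with $r=0$, and let $n\ge2$. Let $c_0\ge0$ satisfy $n(c_0+2\sum_{h\ge1}c_{hn})\ge\gamma_N^*$, and put $K=\|c_0+g(x_\mu-x_\nu)\|$. If the abscissae are not equidistant, then*

$$\operatorname{tr}\psi(K)>\operatorname{tr}\psi(K^*)$$

*for every strictly convex $\psi$ on $(0,\infty)$. In particular, $\det(K+\epsilon I)<\det(K^*+\epsilon I)$ for every $\epsilon\ge0$.*

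The condition on $c_0$ holds for all large $c_0$. By (6), it also holds whenever (2) remains true for $k=0$, as it does for the Poisson kernel. The last assertion says that noisy observations of a Gaussian process with covariance $c_0+g$ carry the most information when they are equidistant.

**5. *An Equivalent Approach.*—** Let $y$ consist of the values of an element of $\tau_r$ plus uncorrelated errors of mean zero and variance one. The expected values of $JS(\cdot,\epsilon)$ and $ES(\cdot,\epsilon)$ are

$$u=\sum_j\frac{\gamma_j}{(\gamma_j+\epsilon)^2},\qquad v=\sum_j\frac{\epsilon^2}{(\gamma_j+\epsilon)^2}.\tag{10}$$

As $\epsilon$ runs from $0$ to $\infty$, $u$ decreases from $U=\sum1/\gamma_j$ to $0$. Thus (10) defines a curve $v=\Phi(u)$, $0\le u\le U$, which we call the *mean arc*.

THEOREM 3. *Assume (2) and $n\geq 2r+2$. If the abscissae are not equidistant, then $U^*<U$ and*

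$$\Phi^*(u)<\Phi(u)\qquad(0<u\le U^*).$$

The proofs occupy sections 6–8.

**6. *An Inequality for Divided Differences.*—** We write

$$P_b(x)=\sum_ke^{-b|k|}e^{ikx}=\frac{\sinh b}{\cosh b-\cos x},\qquad \kappa(x)=\tfrac12\cot\tfrac x2 .$$

These functions are related by

$$P_b(x)=i[\kappa(x+ib)-\kappa(x-ib)].\tag{11}$$

For real $x$ this reads $P_b(x)=-2\operatorname{Im}\kappa(x+ib)$.

Let $\sigma\ge1$, and call an element of $\tau_\sigma$ *real-rooted* if it has exact order $\sigma$ and only real zeros. Suppose that $h$ is real-rooted with simple zeros $\xi_1,\dots,\xi_{2\sigma}$. By Liouville's theorem, every $f\in\tau_\sigma$ has an expansion

$$\frac fh=C+\sum_j\frac{f(\xi_j)}{h'(\xi_j)}\,\kappa(x-\xi_j),\qquad C\text{ real}.\tag{12}$$

Letting $x\to i\infty$, we see that the ratio of the coefficients of $e^{-i\sigma x}$ in $f$ and in $h$ is

$$C-\frac i2\sum_j\frac{f(\xi_j)}{h'(\xi_j)}.\tag{13}$$

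Now let $t_1,\dots,t_{2\sigma}$ be distinct modulo $2\pi$, and put

$$\omega(x)=\prod_\nu\sin\frac{x-t_\nu}2,\qquad d_\nu=\frac1{\omega'(t_\nu)}.$$

By (13), the *divided difference* $\sum d_\nu f(t_\nu)$ vanishes on $\tau_{\sigma-1}$. Up to a factor it is the only functional on these points that does so.

LEMMA.⁷ *For all real $a_1,\dots,a_{2\sigma}$ and all $b>0$, the quantity*

$$\Omega(b)=-\sum_{\mu\ne\nu}d_\mu d_\nu(a_\mu-a_\nu)^2P_b(t_\mu-t_\nu)$$

*satisfies*

$$0\le\Omega(b)\le-b\sum_{\mu\ne\nu}d_\mu d_\nu\frac{(a_\mu-a_\nu)^2}{1-\cos(t_\mu-t_\nu)} .\tag{14}$$

*Proof.* The double sum on the right, with its minus sign, is $\lim_{b\to0}\Omega(b)/b$. We shall write $\Omega(b)$ as a sum of squares and compare $\Omega(b)/b$ with this limit.

(i) *A quadrature formula.* Let $\beta=b/2$, and define $A,B\in\tau_\sigma$ by $\omega(x\pm i\beta)=A(x)\pm iB(x)$. Put

$$W(x)=\sum_\nu P_\beta(x-t_\nu).$$

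Since $\omega'/\omega=\sum\kappa(x-t_\nu)$, the argument of $\omega(x+i\beta)$ has derivative $-W/2<0$ on the real axis, and it decreases by $2\pi\sigma$ over a period. Hence $B$ is real-rooted, with simple zeros $\eta_1,\dots,\eta_{2\sigma}$, and

$$A\ne0,\qquad B'/A=-W/2\qquad\text{at each }\eta_l.\tag{15}$$

For $\mu\ne\nu$, consider the periodic function $P_\beta(x-t_\mu)P_\beta(x-t_\nu)A(x)/B(x)$. It tends to zero at $\pm i\infty$, so its residues in a period strip add up to zero. Its residues at the $\eta_l$ are given by (15). At $t_\mu\pm i\beta$ we have $A/B=\pm i$, while $P_\beta(x-t_\mu)$ has residue $\mp i$. These two poles therefore contribute

$$P_\beta(t_\mu-t_\nu+i\beta)+P_\beta(t_\mu-t_\nu-i\beta)=P_b(t_\mu-t_\nu),$$

by (11). The poles $t_\nu\pm i\beta$ contribute the same amount. Thus

$$P_b(t_\mu-t_\nu)=\sum_l\frac{P_\beta(\eta_l-t_\mu)\,P_\beta(\eta_l-t_\nu)}{W(\eta_l)}\qquad(\mu\ne\nu).\tag{16}$$

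(ii) *A sum of squares.* By (12) and (13), $1/\omega=\sum d_\nu\kappa(x-t_\nu)$. This function is real at $\eta_l+i\beta$, and so

$$\sum_\nu d_\nu P_\beta(\eta_l-t_\nu)=0.$$

Insert (16) in the definition of $\Omega$, include the vanishing terms with $\mu=\nu$, and expand $(a_\mu-a_\nu)^2$. Only the cross terms survive, giving

$$\Omega(b)=2\sum_l\frac{\big(\sum_\nu d_\nu a_\nu P_\beta(\eta_l-t_\nu)\big)^2}{W(\eta_l)}\ge0.\tag{17}$$

Introduce the polynomial $p=\omega\sum d_\nu a_\nu\kappa(x-t_\nu)\in\tau_\sigma$ and the operator

$$Mf(x)=\frac1{2\beta}\int_{-\beta}^{\beta}f(x+it)\,dt.$$

For $f\in\tau_\sigma$ and real $x$ we have $\operatorname{Im}f(x+i\beta)=\beta Mf'(x)$. In particular $B=\beta M\omega'$. Taking the imaginary part of $p/\omega$ at $\eta_l+i\beta$, we see that the inner sum in (17) is the value of $-2\beta Mp'/A$ at $\eta_l$. Together with (15), this gives

$$\frac{\Omega(b)}{2b}=\sum_l\frac{(Mp')^2}{|A\cdot M\omega''|}(\eta_l).\tag{18}$$

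By Rolle's theorem, $\omega'$ has $2\sigma$ simple real zeros $\xi_j$. At these zeros $\omega''/\omega=(\omega'/\omega)'<0$. Put

$$q_j=\frac{p'(\xi_j)}{\omega''(\xi_j)},\qquad w_j=-\frac{\omega(\xi_j)}{\omega''(\xi_j)}>0 .$$

As $b\to0$, we have $Mf\to f$ and $A\to\omega$, and the $\eta_l$ tend to the $\xi_j$. Hence

$$\lim_{b\to0}\frac{\Omega(b)}{2b}=\sum_j\frac{q_j^2}{w_j}.\tag{19}$$

(iii) *A stochastic matrix.* We first check that $M$ preserves real-rootedness. It multiplies $e^{ikx}$ by

$$\frac{\sinh k\beta}{k\beta}=\prod_{h\ge1}\Big(1+\frac{k^2\beta^2}{\pi^2h^2}\Big).$$

On $\tau_\sigma$ it is therefore a limit of products of operators $1+cD$ with $c$ real. If $f$ is real-rooted, then $f'/f$ is not real off the real axis, so $f+cf'$ is real-rooted. Hurwitz's theorem allows the passage to the limit.

Now put

$$g_j=\omega'\,\kappa(x-\xi_j)\in\tau_\sigma,\qquad \alpha_{lj}=\frac{Mg_j(\eta_l)}{M\omega''(\eta_l)}.$$

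The $\alpha_{lj}$ are the residues of $Mg_j/M\omega'$. This quotient tends to $-i/2$ at $i\infty$, as $g_j/\omega'$ does, because $M$ multiplies both leading coefficients by the same number. By (13),

$$\sum_l\alpha_{lj}=1.\tag{20}$$

For every real $\theta$, the polynomial $g_j-\theta\omega'=\omega'\cdot(\kappa(x-\xi_j)-\theta)$ is real-rooted, and hence so is $Mg_j-\theta M\omega'$. Thus $Mg_j/M\omega'$ takes no real value in the open upper half-plane. Its imaginary part is negative at $i\infty$, and therefore negative throughout that half-plane. It follows that its residues satisfy $\alpha_{lj}\ge0$.

(iv) *Conclusion.* By (12), $p'-\sum q_jg_j$ and $\omega+\sum w_jg_j$ are constant multiples of $\omega'$. Applying $M$ and evaluating at $\eta_l$, where $M\omega'$ vanishes, we get

$$\frac{Mp'}{M\omega''}(\eta_l)=\sum_j\alpha_{lj}q_j,\qquad -\frac{M\omega}{M\omega''}(\eta_l)=\sum_j\alpha_{lj}w_j .$$

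Each factor of $|\omega(\eta_l+it)|$ increases with $|t|$. Hence

$$|M\omega(\eta_l)|\le|\omega(\eta_l+i\beta)|=|A(\eta_l)|.$$

Schwarz's inequality now gives

$$\Big(\sum_j\alpha_{lj}q_j\Big)^2\le\sum_j\alpha_{lj}w_j\cdot\sum_j\alpha_{lj}\frac{q_j^2}{w_j}\le\Big|\frac{A}{M\omega''}(\eta_l)\Big|\sum_j\alpha_{lj}\frac{q_j^2}{w_j}.$$

So the $l$th term of (18) is at most $\sum_j\alpha_{lj}q_j^2/w_j$. Summing over $l$ and using (20), we find that (18) does not exceed (19). ∎

**7. *The Residuals of Least Squares Polynomials.*—** Let $s\ge0$ and $n\ge2s+2$, and write $R=R_s$. Define

$$\delta_k=\sum_{\mu,\nu}R_{\mu\nu}e^{ik(x_\mu-x_\nu)}.$$

This is the residual sum of squares when $e^{ikx}$ is fitted at the $x_\nu$ by a complex trigonometric polynomial of order $s$. Thus

$$0\le\delta_k\le n,\qquad\delta_k=0\ \text{ for }|k|\le s.\tag{21}$$

For equidistant abscissae, $\delta_k^*=0$ if $k$ is congruent modulo $n$ to one of $-s,\dots,s$, and $\delta^*_k=n$ otherwise.

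THEOREM 4. *If $n\ge2s+2$ and $b>0$, then*

$$\sum_ke^{-b|k|}\delta_k\le\sum_ke^{-b|k|}\delta_k^*,\tag{22}$$

*with equality only for equidistant abscissae.*

The case $s=0$ is contained in the theorem of Cohn and Kumar, and the use of Fejér's kernel below follows the pattern of their argument. For $s>0$ the weights $R_{\mu\nu}$ move with the points, and those off the diagonal may have either sign. The Lemma supplies the positivity that is then missing.

*Proof.* For a function $h$, put

$$Lh=-\sum_{\mu\ne\nu}R_{\mu\nu}\,h(x_\mu-x_\nu).$$

If $h=\sum h_ke^{ikx}$ converges absolutely, then since $\operatorname{tr}R=n-2s-1$,

$$Lh=\sum_kh_k(n-2s-1-\delta_k).\tag{23}$$

Let the columns of $V$ be the values of a basis of $\tau_s$. By the Cauchy–Binet formula,⁸

$$(Ry,y)=\frac{\det\big([V,y]^T[V,y]\big)}{\det V^TV}=\frac1{\det V^TV}\sum_{\mathcal B}\big(\det[V,y]_{\mathcal B}\big)^2,$$

where $\mathcal B$ runs over the sets of $2s+2$ rows. Each minor is a linear functional of $y$ which is supported on $\mathcal B$ and vanishes on $\tau_s$. It is therefore a multiple of the divided difference on $\mathcal B$. Hence $R$ is a combination, with nonnegative coefficients, of the matrices $\|d_\mu d_\nu\|$ belonging to these sets.

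Apply the Lemma on each set, with $\sigma=s+1$, first to $a_\nu=\cos nx_\nu$ and then to $a_\nu=\sin nx_\nu$. Adding the results, we obtain

$$0\le L[(1-\cos nx)P_b]\le b\,LF,\tag{24}$$

where

$$F(x)=\frac{1-\cos nx}{1-\cos x}=\sum_{|k|<n}(n-|k|)e^{ikx}.$$

A comparison of Fourier coefficients shows that

$$(\cosh nb-\cos nx)P_b(x)=\sum_{|k|<n}\sinh\big(b(n-|k|)\big)e^{ikx}.$$

Choose $\theta=\sinh\big(b(s+\tfrac12)\big)/(s+\tfrac12)$, so that $\theta>b$, and put

$$h_k=\sinh\big(b(n-|k|)\big)-\theta(n-|k|),\qquad h=\sum_{|k|<n}h_ke^{ikx}.$$

Then

$$(\cosh nb-1)P_b=h+\{\theta F-(1-\cos nx)P_b\}.$$

By (24), $L$ is nonnegative on the function in braces. The functional $L^*$ vanishes on that function, since it is zero at the nonzero differences of the $x_\nu^*$. Subtracting the two cases and using (23), we get

$$(\cosh nb-1)\sum_ke^{-b|k|}(\delta_k^*-\delta_k)\ \ge\sum_{|k|<n}h_k(\delta_k^*-\delta_k).\tag{25}$$

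Since $(\sinh t)/t$ increases for $t>0$, (21) shows that every term on the right is nonnegative:

- For $|k|\le s$, both $\delta_k$ and $\delta_k^*$ vanish.
- For $s<|k|<n-s$, we have $h_k>0$ and $\delta_k^*=n\ge\delta_k$.
- For $n-s\le|k|<n$, we have $h_k<0$ and $\delta^*_k=0\le\delta_k$.

This proves (22).

Equality requires $\delta_k=n$ for $s<k<n-s$. For these $k$, the vector $(e^{ikx_\nu})$ is then orthogonal to $(e^{ijx_\nu})$ for all $|j|\le s$. Hence $\sum_\nu e^{ilx_\nu}=0$ for $l=1,\dots,n-1$. By Newton's identities, the $e^{ix_\nu}$ are the roots of an equation $z^n=\text{const}$. ∎

**8. *Proofs of Theorems 1, 2, and 3.*—** Suppose that the abscissae are not equidistant. Write $\Sigma_l=\gamma_1+\dots+\gamma_l$, with $\Sigma_0=0$.

*Proof of Theorem 1.* First let $1\le l\le N$ have the parity of $N$, so that $l=n-2s-1$ with $s\ge r$. The range of $R_s$ is an $l$-dimensional subspace of the range of $R_r$. By Fan's principle,⁹ followed by (2) and (21),

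$$\Sigma_l\le\operatorname{tr}(R_sG)=\sum_{|k|>s}c_{|k|}\delta_k=\int_0^\infty\sum_ke^{-b|k|}\delta_k\,d\rho(b).$$

By Theorem 4, this is strictly less than $\sum_{|k|>s}c_{|k|}\delta_k^*$. The latter is the sum of the numbers (6) over $s<k<n-s$. These are the $l$ smallest of the $\gamma_j^*$, and so $\Sigma_l<\Sigma_l^*$.

Next let $1\le l<N$ have the other parity. The symmetry of (6) gives $\gamma^*_l=\gamma^*_{l+1}$, while $\gamma_l\le\gamma_{l+1}$. Hence

$$2\Sigma_l\le\Sigma_{l-1}+\Sigma_{l+1}<\Sigma^*_{l-1}+\Sigma^*_{l+1}=2\Sigma_l^*.$$

This proves (7).

For (8), put $\varphi_j=\varphi'(\gamma_j^*)$ and $\varphi_{N+1}=0$, so that $\varphi_1\ge\dots\ge\varphi_N>0$. Concavity and summation by parts give

$$\sum_j\big(\varphi(\gamma_j)-\varphi(\gamma_j^*)\big)\le\sum_j\varphi_j(\gamma_j-\gamma_j^*)=\sum_l(\varphi_l-\varphi_{l+1})(\Sigma_l-\Sigma_l^*)<0.\qquad∎$$

*Proof of Theorem 2.* The matrices $K$ and $G$ have the same quadratic form on the range of $R_0$. For $l\le n-1$, the sum of the $l$ smallest eigenvalues of $K$ is therefore at most $\Sigma_l$, which is less than $\Sigma_l^*$. The condition on $c_0$ says that the constant vector belongs to the largest eigenvalue of $K^*$. Thus $\Sigma^*_l$ is the corresponding sum for $K^*$.

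The two traces are equal, so the spectrum of $K$ majorizes that of $K^*$ and differs from it. The assertion now follows from the inequality of Hardy, Littlewood, and Pólya.⁹ For the determinant, take $\psi(t)=-\log(t+\epsilon)$. ∎

*Proof of Theorem 3.* The choice $\varphi(\gamma)=-1/\gamma$ in (8) gives $U^*<U$. This also settles the case $u=U^*$, since $\Phi^*(U^*)=0<\Phi(U^*)$.

The mean arc is the arc of the particular data $y=\sum e_j$. For these data the minimum in (3) is

$$\sum_j\frac{\epsilon}{\gamma_j+\epsilon}=n-\operatorname{tr}H_\epsilon.$$

Hence $\epsilon u+\Phi(u)\ge n-\operatorname{tr}H_\epsilon$ for all $u$, with equality at the point of parameter $\epsilon$. Given $0<u<U^*$, let $\epsilon$ be its parameter on the starred arc. Then by (9),

$$\epsilon u+\Phi^*(u)=n-\operatorname{tr}H_\epsilon^*<n-\operatorname{tr}H_\epsilon\le\epsilon u+\Phi(u).\qquad∎$$

**9. *Nonperiodic Data and Whittaker's Method.*—** We return to Schoenberg's original problem. Here $Jf$ is a constant multiple of $\int(f^{(m)})^2dx$ over a finite interval, and $f$ is subject to no boundary conditions. Let $\tilde H_\epsilon$ be the resulting graduation matrix. Let $\tilde H^*_\epsilon$ be the one for the midpoints of $n$ equal subintervals.

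THEOREM 5. *If $1\le m<n$ and $\epsilon>0$, then for all distinct abscissae in the interval,*

$$\operatorname{tr}\tilde H_\epsilon\le\operatorname{tr}\tilde H_\epsilon^*+m .$$

*Proof.* After rescaling $x$ and $\epsilon$, we may take the interval to be $[0,2\pi]$ and $J$ as in (A). By continuity we may assume that the abscissae are interior.

Let $\tilde J_0(y)$ be the nonperiodic analogue of (4). Clearly $\tilde J_0\le J_0$. The two forms agree whenever the natural interpolating spline and its first $m-1$ derivatives take equal values at the two ends. This imposes $m$ linear conditions on $y$, so $J_0-\tilde J_0$ is a nonnegative form of rank at most $m$.

Identify these forms with their matrices. The difference

$$\tilde H_\epsilon-H_\epsilon=(I+\epsilon\tilde J_0)^{-1}-(I+\epsilon J_0)^{-1}$$

then lies between $0$ and $I$ and has rank at most $m$. With (9), it follows that

$$\operatorname{tr}\tilde H_\epsilon\le\operatorname{tr}H_\epsilon+m\le\operatorname{tr}H^*_\epsilon+m\le\operatorname{tr}\tilde H^*_\epsilon+m.\qquad∎$$

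Whittaker's method, in the form that Schoenberg compares with his own,¹ replaces $Jf$ by the sum of the squared $m$th divided differences of the graduated values. It has no such property, even for $m=1$ and $\epsilon=1$ on $[0,1]$. For the midpoints, Whittaker's quadratic form has the eigenvalues

$$4n^2\sin^2(\pi j/2n)\ge4j^2\qquad(j=0,\dots,n-1).$$

The trace of his graduation matrix is therefore less than $2$ for every $n$.

Now let $n=4k^3$, and place the abscissae in $k$ clusters of $4k^2$ points each, separated by gaps of at least $1/k$. If $y$ has the constant value $a_l$ on the $l$th cluster, the form is at most

$$k^2\sum_l(a_{l+1}-a_l)^2\le4k^2\sum_l a_l^2=|y|^2.$$

Thus at least $k$ of its eigenvalues are at most $1$, and the trace is at least $k/2$. Clustering the abscissae can therefore add arbitrarily many degrees of freedom to Whittaker's graduation, while it can add at most $m$ to the spline graduation.

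---

¹ Schoenberg, I. J., "Spline functions and the problem of graduation," *Proc. Nat. Acad. Sci.*, **52**, 947–950 (1964). The arc is in his section 5, the trigonometric splines in section 7, and Whittaker's method in sections 3 and 6.

² Demmler, A., and C. Reinsch, *Numer. Math.*, **24**, 375–382 (1975). For equidistant periodic data see Wahba, G., *ibid.*, 383–393.

³ Speckman, P., *Ann. Statist.*, **13**, 970–983 (1985). See also Utreras, F., *Numer. Math.*, **42**, 107–117 (1983).

⁴ This is due to V. P. Motornyi, A. A. Ligun, and A. A. Zhensykbaev. See Zhensykbaev's survey in *Russian Math. Surveys*, **36**, no. 4 (1981).

⁵ Cohn, H., and A. Kumar, *J. Amer. Math. Soc.*, **20**, 99–148 (2007). Their class of kernels is wider than that of our Theorem 2, and we make no claim for kernels outside (2).

⁶ Dette, H., V. B. Melas, and A. Pepelyshev, *Ann. Inst. Statist. Math.*, **63**, 981–1003 (2011), treat coefficient estimation and prediction for natural splines. Dette, H., and R. Solinus, arXiv:2612.18430, find explicit prediction designs for Brownian and related covariances observed without error. Schreiber, J., arXiv:2611.20336, shows that equidistant points are critical for a different spectral criterion on the circle and finds them optimal numerically.

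⁷ The tools in the proof are classical. Formula (16) is a quadrature of the kind found in de Branges, L., *Hilbert Spaces of Entire Functions* (1968). That $M$ preserves real zeros goes back to Hermite, Poulain, and Pólya. For the link between such operators and majorization, see Borcea, J., and P. Brändén, *C. R. Math. Acad. Sci. Paris*, **348**, 843–846 (2010). The Lemma was suggested by the integral inequalities for composed polynomials of de Bruijn, N. G., and T. A. Springer, *Indag. Math.*, **9** (1947), and Arestov, V. V., *Math. USSR-Izv.*, **18** (1982).

⁸ This reduction of least squares to minimal subsets of the data goes back to Jacobi (1841).

⁹ Fan, K., *Proc. Nat. Acad. Sci.*, **35**, 652–655 (1949): the sum of the $l$ smallest eigenvalues of a symmetric matrix is the least trace of its compression to an $l$-dimensional subspace. The inequality of Hardy, Littlewood, and Pólya states that if one vector majorizes another and is not a rearrangement of it, then the sum of any strictly convex function over its entries is strictly larger. See Marshall, A. W., and I. Olkin, *Inequalities: Theory of Majorization and Its Applications* (1979), chapter 3.
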